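# Last Truck Scheduling through One Layer of Uncapacitated Hubs Has Approximation Threshold Θ(log H / log log H)

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a retailer that schedules the last truck on every lane of its middle-mile network so as to maximize the demand eligible for next-day delivery. When all lanes run directly from warehouses to delivery stations, constant-factor approximations are known. We study networks in which orders may also change trucks at one consolidation hub.

Suppose that warehouses and stations can handle a limited number of trucks per timeslot, that hubs have no such limits, and that each station is fed by at most $H$ hubs. We give a randomized polynomial-time $O(\log H/\log\log H)$-approximation, for any horizon, transit times and capacities. We also prove that improving this factor by more than a constant is NP-hard, even if only the stations are limited.

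We then classify all sixteen combinations of dock limits at warehouses, hub entrances, hub exits and stations. Four admit a constant factor, two have the threshold above, and the other ten are at least as hard to approximate as Densest $k$-Subgraph. With two layers of hubs, every constant factor is NP-hard even without dock limits.

## 1 Introduction

### 1.1 Motivation

An online order can be promised for the next day only if it reaches the customer's delivery station (DS) before the local cutoff. It must therefore leave a fulfillment center (FC) that stocks the product no later than the last suitable truck. Dock space prevents all last trucks from running at their ideal times, and overlapping inventories make the value of each truck depend on the others. Benidis et al. (2023) formulated the resulting *last truck scheduling* problem for networks of direct FC–DS lanes. They showed that its objective is submodular, which leads to constant-factor algorithms.

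Large retailers also send volume through sort centers, or *hubs*, where loads from many FCs are regrouped by destination. Benidis et al. name multi-hop networks, with consolidation capacities and delays, as an open direction. Brubaker et al. (2025) later addressed real networks of this kind with constraint programming and heuristic search, and report running times of hours to days. To our knowledge, no polynomial-time approximation guarantee has been given for the problem with hubs.

A hub changes the structure of the problem. Two trucks that bring the same product to a hub are substitutes, as in a direct network. A truck entering a hub and a truck leaving it are complements: neither is useful alone, and they must run in the right order. The objective is no longer submodular. We ask how much this costs, and which operational constraints are responsible for the cost.

### 1.2 Contributions

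We add one layer of hubs to the model of Benidis et al. (Section 3). There are then four kinds of per-slot dock limits: FC outbound, hub inbound, hub outbound and DS inbound. Let $H$ bound the number of hubs that feed any one DS. Section 4 establishes the following classification.

| Limits imposed | Variants | Approximability |
|---|---|---|
| Neither hub outbound nor DS inbound | 4 | Factor $4$ is achievable |
| DS inbound, and no limit at hubs | 2 | $\Theta(\log H/\log\log H)$, unless NP $=$ RP |
| Hub outbound, or both hub inbound and DS inbound | 10 | At least as hard as Densest $k$-Subgraph |

The middle row is our main result. It contains the variant that keeps exactly the two limits of the direct model. It also shows that DS inbound limits alone rule out every constant factor, although in a direct network that variant splits into one coverage problem per station.

The algorithm (Section 5) rounds a linear program by drawing random *meeting times* at each hub, to which FCs and DSs respond separately. Its main ingredient is a system of meeting times that is small on both sides and whose size does not grow with the horizon for any one truck. The lower bound superimposes stations with geometrically increasing numbers of hubs, so that no hub can serve many of these station types efficiently at once.

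We also show that hub limits cost only a further factor $\rho^2$ if each side of each hub has at most $\rho$ lanes per unit of capacity. Finally, we prove hardness results for two layers of hubs.

## 2 Literature Review

For direct networks, Benidis et al. (2023) obtain a $1-1/e$ fraction of the optimum when either the outbound or the inbound limits are imposed, and show that this is optimal in the inbound case. With both limits, their problem is submodular maximization over two partition matroids, for which local search obtains a $1/2-\varepsilon$ fraction (Lee et al., 2010). Brubaker et al. (2025) add sort centers, working shifts, rolling capacities, labor constraints and a black-box objective. Our model takes from theirs the sort centers and their per-slot capacities, and keeps the explicit coverage objective.

Hub networks with delivery deadlines have long been studied through integer programming; see Yaman et al. (2012), Wu et al. (2023) and Greening et al. (2023). There the origin of each shipment is given, whereas here any FC holding the product may serve an order. Brunelli et al. (2021) study the complexity of assigning times to trips so as to maximize temporal reachability, an objective that involves neither inventories nor dock limits.

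Regarding methods, we build on several known ideas. Coordinating separate choices through randomness attached to a shared label is due to Kleinberg and Tardos (2002), and was applied to a maximization problem by Langberg et al. (2006). Sampling at a reduced rate and discarding conflicts is the simplest form of contention resolution (Chekuri et al., 2014). Dyadic intervals and square-root decomposition are standard tools for range queries.

Our main reduction uses the partition gadgets and list decoding of Feige (1998). Superimposing geometric scales to obtain a logarithmic gap appears in work on unique coverage (Demaine et al., 2008; Guruswami and Lee, 2017). What is new here is the system of meeting times, and the use of station capacities to make the scales compete in a monotone coverage problem.

## 3 Problem Definition

All logarithms are in base $2$ unless another base is shown, and $n$ denotes the size of an instance. An $\alpha$-approximation, with $\alpha\ge1$, returns a feasible schedule whose (expected) value is at least $\mathtt{opt}/\alpha$.

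### 3.1 System Model

**Network.** We index FCs by $i$, hubs by $h$ and DSs by $j$. The input lists the available lanes. These are *direct* lanes $(i,j)$, *feeder* lanes $(i,h)$ and *delivery* lanes $(h,j)$, with at most one lane per pair of nodes. Lane $e$ has a transit time $\delta_e$, a positive integer number of slots that includes any handling time. We let $H$ be the largest number of delivery lanes entering one DS, or $4$ if that number is smaller.

**Products and demand.** Each FC stocks a given set of products. The slots are $\mathcal T=\{1,\dots,T\}$. An *order* is a triple $a=(j,k,t)$ with a weight $d_a\in\mathbb Z_+$. It represents the demand for product $k$ at DS $j$ that becomes ready to ship in slot $t$. The demand table is given explicitly, so $T\le n$.

**Deadlines.** DS $j$ has a cutoff $t_j^{\rm ad}\in\mathcal T$ by which its last trucks must arrive. The latest departure on the delivery lane $(h,j)$ is
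$$\tau_{hj}=t_j^{\rm ad}-\delta_{hj}.$$
A truck that leaves on this lane in slot $\tau_{hj}-s$ is said to have *slack* $s$.

### 3.2 Decision Variables and Covered Demand

A *schedule* $\mathbf X$ places at most one truck on each lane and gives it a departure slot in $\mathcal T$, respecting the cutoffs. It *covers* the order $(j,k,t)$ if some FC $i$ stocks $k$ and one of the following holds:

- a truck leaves on the direct lane $(i,j)$ in a slot $t'\ge t$;
- for some hub $h$, a truck leaves on $(i,h)$ in a slot $t'\ge t$, and a truck leaves on $(h,j)$ in slot $t'+\delta_{ih}$ or later.

Goods may thus wait at a hub. The objective $g(\mathbf X)$ is the total weight of the covered orders.

### 3.3 Optimization Model

We maximize $g(\mathbf X)$ subject to some of the following limits. Each applies in every slot, and all capacities are positive integers.

- **(fo)** At most $c_i$ trucks leave FC $i$.
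- **(hi)** At most $c_h^{\rm in}$ trucks arrive at hub $h$.
- **(ho)** At most $c_h^{\rm out}$ trucks leave hub $h$.
- **(di)** At most $c_j$ trucks arrive at DS $j$.

### 3.4 Problem Variations

For $\mathcal C\subseteq\{\mathrm{fo},\mathrm{hi},\mathrm{ho},\mathrm{di}\}$, let $\mathcal P^{\mathcal C}$ be the problem in which the limits in $\mathcal C$ are imposed. A limit can be switched off by making its capacities large. Hence $\mathcal P^{\mathcal C}$ is a special case of $\mathcal P^{\mathcal C'}$ whenever $\mathcal C\subseteq\mathcal C'$. The problem of Benidis et al. is $\mathcal P^{\{\mathrm{fo},\mathrm{di}\}}$ on networks without hubs.

## 4 Theoretical Analysis of the Variants

### 4.1 Complexity Analysis

We begin with the lower bounds. We write QP for deterministic time $2^{(\log n)^{O(1)}}$. Part (c) concerns routes of the form FC–hub–hub–DS, on which each truck must leave no earlier than the previous one arrives.

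**Theorem 1.** *Let $\eta>0$ be any constant. The following hold even when all transit times equal $1$.*

*(a) Suppose $\mathrm{di}\in\mathcal C$. For every sufficiently large fixed $H$, it is NP-hard to approximate $\mathcal P^{\mathcal C}$ within*
$$\frac{\log H}{20\log\log H},$$
*even with unit DS capacities and at most $H$ hubs in the whole network. If $H$ is unrestricted, there is no polynomial-time $(\log n)^{1-\eta}$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

*(b) Suppose $\mathrm{ho}\in\mathcal C$ or $\{\mathrm{hi},\mathrm{di}\}\subseteq\mathcal C$. There is a polynomial-time reduction from Densest $k$-Subgraph to $\mathcal P^{\mathcal C}$ that turns an $\alpha$-approximate schedule into a $36\alpha$-approximate subgraph. Under the Exponential Time Hypothesis there is therefore a constant $c$ such that $\mathcal P^{\mathcal C}$ has no polynomial-time $n^{1/(\log\log n)^c}$-approximation.*

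*(c) With two layers of hubs and no dock limits, approximation within any constant factor is NP-hard. With two layers and the limits (fo) and (di), there is no polynomial-time $2^{(\log n)^{1-\eta}}$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

**Proof.** See Appendix A.1.

The reductions are deterministic. They exclude randomized algorithms under the randomized versions of the same assumptions.

### 4.2 Problem Properties

The objective is not submodular. With one FC, one hub and one DS, each of the two trucks has value zero alone and the pair has positive value. Submodularity returns once the trucks leaving the hubs are fixed.

**Lemma 1.** *Fix a feasible set of delivery trucks. Then $g$ is a monotone submodular function of the set of direct and feeder trucks, and is zero on the empty set. The rule of one truck per lane is a partition matroid constraint on this set, and so is each dock limit.*

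**Proof.** Each candidate truck, that is, each pair of a lane and a slot, now covers a fixed set of orders. Hence $g$ is a weighted coverage function. Each constraint bounds the number of trucks chosen from each of a family of disjoint groups. ∎

We combine this lemma with a theorem of Fisher et al. (1978): for a monotone submodular function that is zero on the empty set, the greedy algorithm is a $(p+1)$-approximation under $p$ matroid constraints.

### 4.3 Guarantees

**Theorem 2.** *For networks with one layer of hubs, the following factors are achievable in polynomial time.*

*(a) If $\mathcal C\subseteq\{\mathrm{fo},\mathrm{hi}\}$, a factor of $4$.*

*(b) If $\mathcal C\subseteq\{\mathrm{fo},\mathrm{di}\}$, a factor of $O(\log H/\log\log H)$ in expectation.*

*(c) For any $\mathcal C$, a factor of $O(\rho^2\log H/\log\log H)$ in expectation. Here $\rho$ is the smallest positive integer such that every hub $h$ has at most $\rho c_h^{\rm in}$ feeder lanes and at most $\rho c_h^{\rm out}$ delivery lanes, counting only the limits that are imposed.*

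**Proof.** (a) Give every delivery lane with $\tau_{hj}\ge1$ a truck of slack $0$. This is feasible, and it is at least as good as any other choice of delivery trucks. Three partition matroids remain, so the greedy algorithm has factor $4$.

(b) This is proved in Section 5.

(c) At each hub, split the feeder lanes into $\rho$ groups of at most $c_h^{\rm in}$ lanes, allowing empty groups. Split the delivery lanes likewise. Independently keep one uniformly random group of each kind. The hub limits cannot be violated in the remaining network, and every route of an optimal schedule survives with probability at least $1/\rho^2$. Now apply (b). ∎

Theorems 1 and 2 give the table of Section 1.2. In particular, we obtain the following.

**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, the best factor achievable in randomized polynomial time for $\mathcal P^{\{\mathrm{di}\}}$ and for $\mathcal P^{\{\mathrm{fo},\mathrm{di}\}}$ is $\Theta(\log H/\log\log H)$.*

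## 5 Solving the Problem $\mathcal P^{\{\mathrm{fo},\mathrm{di}\}}$

### 5.1 Overview

Suppose that an order reaches hub $h$ in slot $\sigma$ and continues to DS $j$. We call its route *loose* if $\tau_{hj}-\sigma\ge H-1$, and *tight* if $0\le\tau_{hj}-\sigma\le H-2$. Fix an optimal schedule and one covering route for each covered order. This gives a decomposition
$$\mathtt{opt}=\mathtt{opt}_{\rm direct}+\mathtt{opt}_{\rm loose}+\mathtt{opt}_{\rm tight}.$$
We compute one schedule for each term and return the best of the three. The first two terms are easy to handle.

**Lemma 2.** *Feasible schedules of value at least $\mathtt{opt}_{\rm direct}/4$ and at least $\mathtt{opt}_{\rm loose}/3$ can be computed in polynomial time.*

**Proof.** See Appendix A.2.

Tight routes require coordination. A fractional solution may use a delivery truck to extent $\mu$, and suitable feeder trucks to total extent $\mu$. Independent rounding then succeeds with probability about $\mu^2$. Instead, we let the hub issue a signal with probability proportional to $\mu$, and let both sides respond to it. Every signal that can call a truck adds to the expected load at its dock. The task is thus to connect enough pairs of trucks while exposing each truck to few signals.

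### 5.2 Problem Reformulation

Let $L=\lceil\log H\rceil$. For a delivery lane $(h,j)$ and an integer $\sigma$ with $0\le\tau_{hj}-\sigma\le H-2$, define the *level* $\ell=\ell_{hj}(\sigma)\in\{0,\dots,L\}$ by
$$2^{\ell+1}\le\tau_{hj}-\sigma+2<2^{\ell+2}.$$
We call a triple $(h,j,\ell)$ with $0\le\ell\le L$ a *request*.

An *$\ell$-cell* is an integer interval $\{r2^\ell,\dots,(r+1)2^\ell-1\}$ with $r\in\mathbb Z$. Let $\mathcal G_{hj\ell}$ be the set of $\ell$-cells that contain some $\sigma$ with $\ell_{hj}(\sigma)=\ell$.

Our relaxation has three kinds of variables, all in $[0,1]$.

- $x_{ih\sigma}$ indicates that the truck on feeder lane $(i,h)$ *arrives* in slot $\sigma$, where $\sigma-\delta_{ih}\in\mathcal T$.
- $y_{hj\ell}$ indicates that delivery lane $(h,j)$ has a truck of slack less than $2^{\ell+2}$.
- $z_{aih\sigma}$ indicates that order $a=(j,k,t)$ takes a tight route from $i$ that reaches $h$ in slot $\sigma$. This variable exists only if both lanes exist, $i$ stocks $k$, $\sigma-\delta_{ih}\ge t$, and $0\le\tau_{hj}-\sigma\le H-2$.

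Writing $z_a=\sum_{i,h,\sigma}z_{aih\sigma}$, we maximize $\sum_a d_az_a$ subject to
$$\sum_\sigma x_{ih\sigma}\le1,\qquad \sum_h x_{ih,t+\delta_{ih}}\le c_i, \tag{1}$$
$$\sum_h y_{hj\ell}\le2^{\ell+2}c_j, \tag{2}$$
$$z_{aih\sigma}\le x_{ih\sigma},\qquad z_a\le1, \tag{3}$$
$$\sum_i\ \sum_{\sigma:\ \ell_{hj}(\sigma)\le\ell}z_{aih\sigma}\le y_{hj\ell}. \tag{4}$$
Each constraint is imposed for all values of its free indices. In (4), $j$ is the DS of order $a$.

**Lemma 3.** *(a) The value of this linear program is at least $\mathtt{opt}_{\rm tight}$.*

*(b) The set $\mathcal G_{hj\ell}$ has at most three cells, and every integer in these cells is at most $\tau_{hj}-(2^\ell-1)$.*

**Proof.** See Appendix A.3.

By (b), any delivery truck of slack less than $2^\ell$ collects everything that reaches the hub during a cell of $\mathcal G_{hj\ell}$. From now on, $(x,y,z)$ is an optimal solution of the linear program.

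### 5.3 Meeting Times

Set
$$B=\lceil L^{1/2}\rceil,\qquad R=\lceil L^{1/4}\rceil,\qquad M=\lceil\log_RH\rceil,\qquad \Lambda=12(M+1)+1296\,BR.$$
Since $L\ge2$, we have $R\ge2$. Moreover $M\le1+4L/\log L$ and $BR=O(L^{3/4})$, so
$$\Lambda=O(\log H/\log\log H). \tag{5}$$

**Scales and signals.** Let $\mu_m=R^{-m}$ for $m=0,\dots,M$. The *scale* of request $(h,j,\ell)$ is the largest such $m$ with $\mu_m\ge y_{hj\ell}$. For this $m$,
$$y_{hj\ell}\le\mu_m\le R\,y_{hj\ell}+1/H. \tag{6}$$
A *signal* is a triple $\kappa=(h,m,\theta)$ consisting of a hub, a scale and an integer meeting time $\theta$. We write $\operatorname{next}_\lambda(\sigma)$ for the smallest multiple of $2^\lambda$ that is strictly greater than $\sigma$.

**Signals of a request.** Let
$$\Gamma_\ell=\{\lambda\in\{\ell,\dots,L\}:\ \lambda<\ell+B\ \text{ or }\ B\text{ divides }\lambda\}.$$
A request $(h,j,\ell)$ of scale $m$ *listens to* the signals $(h,m,\operatorname{next}_\lambda(\sigma))$, where $\lambda\in\Gamma_\ell$ and $\sigma$ lies in a cell of $\mathcal G_{hj\ell}$.

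**Signals of a feeder lane.** For a feeder lane $e=(i,h)$, let $X_e=\sum_\sigma x_{ih\sigma}$. We lay out the fractional trucks of $e$ on the interval $[0,X_e)$ in order of arrival:
$$\sigma_e(q)=\sigma\quad\text{if}\quad\sum_{\sigma'<\sigma}x_{ih\sigma'}\le q<\sum_{\sigma'\le\sigma}x_{ih\sigma'}.$$
For $q\ge X_e$, set $\sigma_e(q)=\infty$. The function $\sigma_e$ is nondecreasing.

Fix a point $q\in[0,X_e)$ and a scale $m$, and put
$$\sigma=\sigma_e(q),\qquad\Delta=\sigma_e(q+\mu_m)-\sigma.$$
If $\Delta=0$, then $q$ answers no signal of scale $m$. Otherwise, let
$$D=\min\{L,\lfloor\log\Delta\rfloor\},\qquad D'=B\lfloor D/B\rfloor,$$
with $D=L$ when $\Delta=\infty$. The point $q$ *answers* the signal $(h,m,\theta)$ if
$$\theta\in\{\operatorname{next}_{D'}(\sigma),\ \operatorname{next}_D(\sigma),\ \operatorname{next}_{D+1}(\sigma)\}\quad\text{and}\quad\theta\le\sigma+\Delta.$$

Let $N_{\kappa e}$ be the set of points of $e$ that answer $\kappa$. It is a finite union of intervals, and $|N_{\kappa e}|$ denotes its length.

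**Lemma 4.** *Let $e$ be a feeder lane into hub $h$.*

*(a) Each point of $e$ answers at most $3$ signals of each scale. Each request listens to at most $9B$ signals.*

*(b) For every signal $\kappa=(h,m,\theta)$, we have $|N_{\kappa e}|\le\mu_m$.*

*(c) Let $(h,j,\ell)$ be a request of scale $m$, and let $C\in\mathcal G_{hj\ell}$. If $\sigma_e(q)\in C$ and $\sigma_e(q+\mu_m)\notin C$, then $q$ answers a signal to which this request listens.*

**Proof.** See Appendix A.4.

The asymmetry in (a) matters. A feeder lane takes part in all $M+1$ scales, so it can afford only a constant number of signals per scale. A request takes part in one scale, and can absorb both the factor $B$ and the rounding factor $R$ in (6).

### 5.4 Approximation Algorithm

**Algorithm 1: rounding for tight routes.**

1. Solve the linear program of Section 5.2.
2. Let each signal $(h,m,\theta)$ *fire* with probability $\mu_m/\Lambda$.
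3. For each signal $\kappa=(h,m,\theta)$ and each feeder lane $e$ into $h$, draw a point $Q_{\kappa e}$ with density $1/(4\mu_m)$ on $N_{\kappa e}$. With the remaining probability, leave it undefined. All draws in Steps 2 and 3 are independent.
4. Whenever $\kappa$ fires and $Q_{\kappa e}$ is defined, *propose* a truck on $e$ that arrives in slot $\sigma_e(Q_{\kappa e})$.
5. Keep a proposal on $e=(i,h)$ if it is the only proposal on $e$ and at most $c_i$ proposals leave FC $i$ in its departure slot.
6. *Raise* every request that listens to a signal that fired.
7. At each DS $j$, sort the lanes that have a raised request by their lowest raised level, breaking ties arbitrarily. Give the $p$-th lane a truck of slack $\lceil p/c_j\rceil-1$, unless that truck would leave before slot $1$.

Step 3 is well defined by Lemma 4(b), and Steps 5 and 7 make the schedule feasible. Only signals that are answered or listened to need to be drawn. Whether $q$ answers a signal depends only on the pair $(\sigma_e(q),\sigma_e(q+\mu_m))$. There are thus polynomially many relevant signals, and the algorithm runs in polynomial time.

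The analysis has three steps. We first show that the docks are lightly loaded.

**Lemma 5.** *In Algorithm 1:*

*(a) the expected number of proposals on any feeder lane is at most $1/16$;*

*(b) the expected number of proposals leaving FC $i$ in any given slot is at most $c_i/16$;*

*(c) the expected number of raised requests of level at most $\ell$ at DS $j$ is at most $2^\ell c_j/16$.*

**Proof.** See Appendix A.5.

Next, the entire fractional coverage of an order can be carried by points and requests that share a signal.

**Lemma 6.** *Fix an order $a=(j,k,t)$. There are finite unions of intervals $A_{\kappa e}\subseteq N_{\kappa e}$ with the following properties.*

*(a) $\sum_{\kappa,e}|A_{\kappa e}|=z_a$, and $\sum_e|A_{\kappa e}|\le\mu_m$ for every signal $\kappa$ of scale $m$.*

*(b) Let $q\in A_{\kappa e}$, with $e=(i,h)$. Then $i$ stocks $k$ and $\sigma_e(q)-\delta_e\ge t$. Moreover, there is a request $(h,j,\ell)$ that listens to $\kappa$ and satisfies $\sigma_e(q)\le\tau_{hj}-(2^\ell-1)$.*

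**Proof.** See Appendix A.6.

Together, these two lemmas give a guarantee for each individual order.

**Lemma 7.** *Algorithm 1 covers every order $a$ with probability at least $z_a/(8\Lambda)$.*

**Proof.** See Appendix A.7.

**Proof of Theorem 2(b).** By Lemmas 3(a) and 7, Algorithm 1 has expected value at least $\mathtt{opt}_{\rm tight}/(8\Lambda)$. The best of its schedule and the two schedules of Lemma 2 has expected value at least
$$\max\left\{\frac{\mathtt{opt}_{\rm direct}}4,\ \frac{\mathtt{opt}_{\rm loose}}3,\ \frac{\mathtt{opt}_{\rm tight}}{8\Lambda}\right\}\ \ge\ \frac{\mathtt{opt}}{8\Lambda+7}.$$
The claim follows from (5). ∎

## 6 Discussion & Conclusions

We determined, up to a constant factor, the approximability of last truck scheduling with FC and DS limits and one layer of uncapacitated hubs. We also identified which dock limits make the problem easier or harder. Congestion before the sort is benign on its own. Congestion at the stations costs a nearly logarithmic factor. Congestion at hub exits, or at hub entrances together with stations, brings in Densest $k$-Subgraph. Theorem 2(c) shows that this additional hardness needs hubs with many more lanes than doors.

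These are worst-case, asymptotic results. We have not optimized the constants in $\Lambda$, which are large, and we make no claim about the empirical performance of Algorithm 1.

Several questions remain open. For the ten hardest variants we give a reduction from Densest $k$-Subgraph, but no reduction in the other direction. Our algorithm relies on every slot before a DS cutoff being available, so working shifts at hubs and stations need a separate analysis. The same is true of rolling capacities and black-box objectives. Finally, this paper does not address the best constant for direct networks with both FC and DS limits.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

All transit times in this section equal $1$, and auxiliary notation is local to the reductions. We use one observation repeatedly. If an order is ready in slot $t$ and its DS has cutoff $t+2$, then a route through a hub covers it exactly when the feeder truck leaves in slot $t$ and the delivery truck leaves in slot $t+1$.

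We also use the following standard form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

**Label Cover.** *Given a 3SAT formula of size $N$ and $\varepsilon\in(0,1/2)$, one can construct in time $N^{O(\log(1/\varepsilon))}$ a biregular bipartite graph $(U,V,E)$, an alphabet $\Sigma$ of size $(1/\varepsilon)^{O(1)}$, and maps $\pi_{uv}:\Sigma\to\Sigma$ for $uv\in E$, with the following property. Say that a labeling $\phi:U\cup V\to\Sigma$ satisfies $uv$ if $\pi_{uv}(\phi(v))=\phi(u)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\varepsilon$ fraction of them.*

#### A.1.1 DS inbound limits

Let $S\ge2$ be a power of two. Put
$$q_s=S^s\quad(s=1,\dots,S),\qquad H_0=S^S,\qquad A=2SH_0,\qquad\varepsilon=A^{-4}.$$
Take the Label Cover instance for this $\varepsilon$, and identify $\Sigma$ with $\mathbb Z_\nu$.

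For each $s$ we need a family $\mathcal Z_s$ of maps $\zeta:\Sigma\to\mathbb Z_{q_s}$ such that the values of a random member are uniform and pairwise independent. Embed $\Sigma$ in the smallest field of characteristic two with at least $\max\{\nu,H_0\}$ elements. Take all affine functions on this field, and keep the first $\log q_s$ bits of their values. Counted with multiplicity, these families have a common size $Z\le(2\nu H_0)^2$.

**The network.**

- The hubs are $0,\dots,H_0-1$. For each $s$, they are partitioned into *$s$-blocks* of $q_s$ consecutive hubs.
- There is an FC $(v,\beta,h)$ for every $v\in V$, $\beta\in\mathbb Z_\nu$ and hub $h$. Its only lane goes to $h$.
- There is a DS $(u,s,\zeta,P,t)$ for every $u\in U$, $s\in\{1,\dots,S\}$, $\zeta\in\mathcal Z_s$, $s$-block $P$ and $t\in\{1,\dots,\nu\}$. It has capacity $1$, cutoff $t+2$, and a lane from each hub of $P$.
- This DS has one order for every hub $h\in P$ and every neighbor $v$ of $u$. The order has weight $q_s$, is ready in slot $t$, and asks for a product of its own. That product is stocked at the FCs $(v,\beta,h)$ for which
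$$\zeta\big(\pi_{uv}(\beta+t)\big)\equiv h\pmod{q_s}.$$

The horizon is $T=\nu+2$, and no other limit is imposed.

Say that the DS *picks* hub $h$ if its truck from $h$ leaves in slot $t+1$. It can pick at most one hub, and only the orders associated with that hub can be covered. The value of any schedule is thus at most
$$W=\sum_{s=1}^S|E|\cdot Z\cdot\frac{H_0}{q_s}\cdot\nu\cdot q_s=S\,|E|\,Z\,H_0\,\nu.$$

**Completeness.** Let $\phi$ satisfy all edges. Let FC $(v,\beta,h)$ send its truck in the slot $t\in\{1,\dots,\nu\}$ with $\beta+t\equiv\phi(v)\pmod\nu$. Let DS $(u,s,\zeta,P,t)$ pick the hub $h\in P$ with $h\equiv\zeta(\phi(u))\pmod{q_s}$. For each neighbor $v$ of $u$, the FC $(v,\phi(v)-t,h)$ sends its truck in slot $t$ and stocks the required product. The value is therefore $W$.

**Soundness.** Suppose that no labeling satisfies more than an $\varepsilon$ fraction of the edges. We show that every feasible schedule has value at most $5W/S$.

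Fix a schedule, and define the lists
$$F_v(h,t)=\{\beta+t\in\mathbb Z_\nu:\ \text{the truck of FC }(v,\beta,h)\text{ leaves in slot }t\}.$$
Each FC sends at most one truck, so $\sum_{t=1}^\nu|F_v(h,t)|\le\nu$.

Let $\omega=(u,h,t)$ be uniformly random, with $t\in\{1,\dots,\nu\}$, and let $v$ be a random neighbor of $u$. We abbreviate $F_v(h,t)$ to $F_v$. For fixed $\omega$, define the following quantities.

- $r=\mathbb E_v|F_v|$ is the average list size.
- $\chi_s(\zeta)\in\{0,1\}$ indicates that DS $(u,s,\zeta,P,t)$ picks $h$, where $P$ is the $s$-block containing $h$.
- $p_s=q_s\,\mathbb E_\zeta\chi_s(\zeta)$, so that $0\le p_s\le q_s$.
- $\gamma_s(\zeta)$ is the probability over $v$ that some $\alpha\in\pi_{uv}(F_v)$ has $\zeta(\alpha)\equiv h\pmod{q_s}$.

The bound on the lists, and the fact that each DS picks at most one of its $q_s$ hubs, give
$$\mathbb E_\omega\, r\le1,\qquad\mathbb E_\omega\, p_s\le1. \tag{7}$$
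Summing the weights of the covered orders gives
$$\frac gW=\frac1S\ \mathbb E_\omega\sum_{s=1}^Sq_s\,\mathbb E_\zeta\big[\chi_s(\zeta)\gamma_s(\zeta)\big]. \tag{8}$$

*Step 1: no label is popular.* Call $v$ *crowded* if $|F_v|>A$. For fixed $\omega$, set
$$b=\Pr_v[v\text{ is crowded}],\qquad\psi_\alpha=\Pr_v\big[v\text{ is not crowded and }\alpha\in\pi_{uv}(F_v)\big],\qquad\xi=\sum_\alpha\psi_\alpha^2.$$
Then $\sum_\alpha\psi_\alpha\le\min\{r,A\}$. Markov's inequality gives $\mathbb E_\omega b\le1/A$.

Now fix $(h,t)$. Label each uncrowded $v$ that has a nonempty list by a random element of $F_v$, and label the other vertices of $V$ arbitrarily. Label each $u$ by an $\alpha$ that maximizes $\psi_\alpha$. The expected fraction of satisfied edges is at least $\mathbb E_u[\max_\alpha\psi_\alpha]/A$. Hence $\mathbb E_u[\max_\alpha\psi_\alpha]\le A\varepsilon$.

Since $\xi\le A\max_\alpha\psi_\alpha$, we get $\mathbb E_\omega\xi\le A^2\varepsilon=A^{-2}$. By Jensen's inequality,
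$$\mathbb E_\omega\big[b+\sqrt\xi\,\big]\le2/A. \tag{9}$$

*Step 2: stations of the same type see nearly the same coverage.* Fix $\omega$ and $s$, and let
$$Y(\zeta)=\sum_\alpha\psi_\alpha\,\mathbf 1\big[\zeta(\alpha)\equiv h \ (\mathrm{mod}\ q_s)\big].$$
A union bound gives $\gamma_s\le b+\min\{1,Y\}$. We have $\mathbb E_\zeta Y\le r/q_s$, and pairwise independence gives $\operatorname{Var}_\zeta Y\le\xi$. Thus
$$\gamma_s\le\min\{1,r/q_s\}+b+|Y-\mathbb E_\zeta Y|.$$
Multiplying by $q_s\chi_s\le H_0$ and averaging over $\zeta$, we obtain
$$q_s\,\mathbb E_\zeta[\chi_s\gamma_s]\le p_s\min\{1,r/q_s\}+H_0\big(b+\sqrt\xi\,\big). \tag{10}$$

*Step 3: the types compete.* For fixed $\omega$, we claim that
$$\sum_{s=1}^Sp_s\min\{1,r/q_s\}\le3r+\frac1S\sum_{s=1}^Sp_s. \tag{11}$$
We split the sum into three parts.

- The terms with $q_s\le r$ total at most $\sum_{q_s\le r}q_s\le2r$.
- At most one $s$ has $r<q_s<Sr$. Its term is at most $r$, because $p_s\le q_s$.
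- Each term with $q_s\ge Sr$ is at most $p_s/S$.

This proves (11). Substituting (10) and (11) into (8), and then using (7) and (9), gives
$$\frac gW\le\frac{3+1}S+\frac{2H_0}A=\frac5S.$$

**Parameters.** Any approximation factor below $S/5$ distinguishes the two cases. Given a fixed $H\ge4$, let $S$ be the largest power of two with $S^S\le H$. Then $S\le\log H$ and $2S\log(2S)>\log H$. Since $\log(2S)\le2\log\log H$, we get
$$S>\frac{\log H}{4\log\log H}.$$
The reduction runs in polynomial time for fixed $S$. This proves the first claim of (a).

For the second claim, fix $c>1/\eta$ and take $S=\Theta((\log N)^c)$. The construction time and the instance size $n$ are at most $N^{O(S\log S)}$, which is quasi-polynomial in $N$. Hence $\log n=O(S^{1+1/c}\log S)$, and $(\log n)^{1-\eta}<S/5$ for large $N$. ∎

#### A.1.2 Hub limits

In Densest $k$-Subgraph we are given a graph and an integer $k\ge2$, and we seek $k$ vertices that span the most edges. Let $D^*$ be the optimum. By adding isolated vertices, we may assume that the vertex set is $\mathbb Z_p$ for a prime $p$ at most twice the original number of vertices. Put $q=\lceil p/(2k)\rceil$. For vertex sets $P$ and $K$, let $e(P,K)$ be the number of adjacent ordered pairs in $P\times K$.

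**An intermediate problem.** There are $pq$ *sites* $(r,b)\in\{0,\dots,q-1\}\times\mathbb Z_p$ and $p^2$ *agents* $(\beta,b)\in\mathbb Z_p^2$. Agent $(\beta,b)$ may attend at most one of the $q$ sites $(r,b)$, and at site $(r,b)$ it plays the vertex $\beta+rb$. The agents that may attend a given site play distinct vertices there.

Each site also selects a set $K$ of at most $k$ vertices. It earns $e(P,K)$, where $P$ is the set of vertices played by the agents attending it. The goal is to maximize the total earnings.

*The optimum is at least $pqD^*$.* Let every site select an optimal set $K^*$. Let an agent attend a site if that is its only site at which it plays a vertex of $K^*$.

Fix $r$ and $v\in K^*$, and choose $b$ uniformly. The agent that plays $v$ at $(r,b)$ plays $v+(r'-r)b$ at $(r',b)$. This vertex is uniform for each $r'\ne r$. The agent therefore attends $(r,b)$ with probability at least $1-(q-1)k/p\ge1/2$. Thus the average site earns at least $e(K^*,K^*)/2=D^*$.

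*A solution of value $pqX$ yields $k$ vertices that span at least $X/36$ edges.* At every site, split $P$ into $\lceil|P|/k\rceil$ parts of at most $k$ vertices. There are at most $p^2/k+pq\le3pq$ parts in total. Some part $P'$ thus has $e(P',K)\ge X/3$, where $K$ is the set selected at its site. The set $P'\cup K$ has at most $2k$ vertices and spans at least $X/6$ edges.

Delete a vertex of minimum degree until at most $k$ vertices remain. A deletion from an $m$-vertex graph keeps at least an $(m-2)/m$ fraction of its edges. Overall we keep at least a fraction
$$\frac{k(k-1)}{2k(2k-1)}\ge\frac16.$$
Finally, discard any added isolated vertices and complete the set to $k$ original vertices.

It remains to express the intermediate problem as a scheduling problem in each of the two cases. All orders below have weight $1$.

**Limits (hi) and (di).** Each site is a hub with inbound capacity $k$. For each site and each vertex $w$, there is an FC with its own product and a single lane to that hub. Each agent is a DS with capacity $1$, cutoff $3$, and lanes from its $q$ sites. In slot $1$, it orders the product of the FC for a site and a vertex $w$ whenever it plays a neighbor of $w$ at that site.

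Selecting $w$ corresponds to a feeder truck leaving in slot $1$. Attending a site corresponds to a delivery truck leaving in slot $2$. No other truck covers anything.

**Limit (ho).** There is one hub, with outbound capacity $k$. Number the sites $t=1,\dots,pq$. Each agent is an FC with its own product and a lane to the hub. For each site $t$ and each vertex $w$, there is a DS with cutoff $t+2$ and a lane from the hub. In slot $t$, it orders the product of every agent that may attend site $t$ and plays a neighbor of $w$ there.

Attending site $t$ corresponds to a feeder truck leaving in slot $t$. Selecting $w$ at site $t$ corresponds to the truck for that DS leaving in slot $t+1$, and at most $k$ trucks can leave in this slot.

In both cases, schedules and solutions of the intermediate problem translate into each other with the same value. This gives the reduction in (b).

Manurangsi (2017) proved that, under the Exponential Time Hypothesis, there is a constant $c_0$ such that Densest $k$-Subgraph on $p$ vertices has no polynomial-time $p^{1/(\log\log p)^{c_0}}$-approximation. Our instances have size $p^{O(1)}$, so the last claim of (b) holds with $c=c_0+1$. ∎

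#### A.1.3 Two layers of hubs

**No dock limits.** Modify the network of A.1.1 as follows. Merge all hubs into one first-layer hub. Turn each DS $(u,s,\zeta,P,t)$ into a second-layer hub with a lane from the first-layer hub. For each $h\in P$, attach a new DS to this second-layer hub only. Give the new DS the orders that were associated with $h$, now ready in slot $h\nu+t$, and the cutoff $h\nu+t+3$.

Such an order is covered exactly when the three trucks on a route from an FC stocking its product leave in slots $h\nu+t$, $h\nu+t+1$ and $h\nu+t+2$. The lane into a second-layer hub carries one truck, so it serves at most one $h\in P$. The truck of FC $(v,\beta,h)$ is useful only in a slot $h\nu+t$ with $1\le t\le\nu$. These are the same choices as in A.1.1, with the same values. The gap $S/5$ is preserved for every constant $S$.

**Limits (fo) and (di).** Start from Label Cover. Each $v\in V$ is an FC with capacity $1$, its own product, and lanes to first-layer hubs $(v,\beta)$ for $\beta\in\Sigma$. Each $u\in U$ is a DS with capacity $1$, cutoff $4$, and lanes from second-layer hubs $(u,\alpha)$ for $\alpha\in\Sigma$. For each edge $uv$ and each $\beta$, add a lane from $(v,\beta)$ to $(u,\pi_{uv}(\beta))$. For each edge $uv$, DS $u$ orders one unit of the product of $v$ in slot $1$.

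The truck leaving $v$ in slot $1$ and the truck reaching $u$ in slot $4$ determine labels for $v$ and $u$. The order of $uv$ is covered only if these labels satisfy $uv$. Conversely, if all trucks between hubs leave in slot $2$, every satisfied edge has its order covered. The optimum thus equals the largest number of edges satisfied by a labeling.

Take $\varepsilon=2^{-(\log N)^c}$ with $c>1/\eta$. Then $\log n=O((\log N)^{c+1})$, and $2^{(\log n)^{1-\eta}}<1/\varepsilon$ for large $N$. ∎

### A.2 Proof of Lemma 2

For the first schedule, use direct lanes only. By Lemma 1, this is monotone submodular maximization under three partition matroids. The direct trucks of the optimal schedule form a solution of value at least $\mathtt{opt}_{\rm direct}$. The greedy algorithm obtains at least a quarter of this value.

For the second schedule, give the delivery lanes of each DS distinct slacks in $\{0,\dots,H-1\}$, omitting trucks that would leave before slot $1$. At most one truck then reaches each DS per slot. If a loose route reaches $h$ in slot $\sigma$, the departure assigned to $(h,j)$ is at least $\tau_{hj}-(H-1)\ge\sigma$. That truck is not omitted, and it makes the connection.

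The feeder trucks of the optimal schedule therefore have value at least $\mathtt{opt}_{\rm loose}$ with these delivery trucks. Feeder trucks are subject to two partition matroids, so the greedy algorithm obtains at least a third of this value. ∎

### A.3 Proof of Lemma 3

(a) Set $x$ and $y$ from the optimal schedule according to their stated meanings, and let $z$ indicate the chosen tight routes. Constraints (1) and (3) are immediate. Trucks of slack less than $2^{\ell+2}$ reach DS $j$ within $2^{\ell+2}$ slots, which gives (2).

The left side of (4) is at most $1$. If it equals $1$, the order reaches $h$ in a slot $\sigma$ of level at most $\ell$. Its delivery truck has slack at most $\tau_{hj}-\sigma<2^{\ell+2}$, so $y_{hj\ell}=1$.

(b) The integers of level $\ell$ form an interval with at most $2^{\ell+1}$ elements, which meets at most three $\ell$-cells. Each such integer satisfies $\sigma\le\tau_{hj}+2-2^{\ell+1}$. Every element of its cell is at most $\sigma+2^\ell-1\le\tau_{hj}-(2^\ell-1)$. ∎

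### A.4 Proof of Lemma 4

(a) The first claim holds by definition. For $\lambda\ge\ell$, the function $\operatorname{next}_\lambda$ is constant on each $\ell$-cell. By Lemma 3(b), a request therefore listens to at most $3|\Gamma_\ell|$ signals. Since $L\le B^2$, we have $|\Gamma_\ell|\le B+L/B+1\le3B$.

(b) Let $q^*=\sum_{\sigma<\theta}x_{ih\sigma}$, where $e=(i,h)$. Then $\sigma_e(q)<\theta$ if and only if $q<q^*$. A point $q$ that answers $\kappa$ satisfies $\sigma_e(q)<\theta\le\sigma_e(q+\mu_m)$. Hence $q\in[q^*-\mu_m,q^*)$.

(c) Use $\sigma$, $\Delta$, $D$ and $D'$ from the definition of answering. The first integer after $C$ is $\operatorname{next}_\ell(\sigma)$. The hypothesis thus gives
$$\sigma<\operatorname{next}_\ell(\sigma)\le\sigma+\Delta.$$
In particular, $\Delta\ge1$. There are two cases.

*Case $\ell>D$.* Then $D<L$, so $\Delta<2^{D+1}$. The interval $(\sigma,\sigma+\Delta]$ contains at most one multiple of $2^{D+1}$. It contains $\operatorname{next}_\ell(\sigma)$, which is such a multiple. Therefore $\operatorname{next}_\ell(\sigma)=\operatorname{next}_{D+1}(\sigma)$, and $q$ answers the signal with this meeting time. The request listens to it because $\ell\in\Gamma_\ell$.

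*Case $\ell\le D$.* For $\lambda\le D$, we have $\operatorname{next}_\lambda(\sigma)\le\sigma+2^\lambda\le\sigma+\Delta$. Thus $q$ answers the signals with meeting times $\operatorname{next}_{D'}(\sigma)$ and $\operatorname{next}_D(\sigma)$. If $D'\ge\ell$, then $D'\in\Gamma_\ell$ because $B$ divides $D'$. If $D'<\ell$, then $D<D'+B<\ell+B$, so $D\in\Gamma_\ell$. The request listens to at least one of the two signals. ∎

### A.5 Proof of Lemma 5

Let $e$ be a feeder lane, and let $J\subseteq[0,X_e)$ be an interval. A signal $\kappa$ of scale $m$ makes a proposal on $e$ with its point in $J$ with probability
$$\frac{\mu_m}\Lambda\cdot\frac{|J\cap N_{\kappa e}|}{4\mu_m}=\frac{|J\cap N_{\kappa e}|}{4\Lambda}.$$
Every point answers at most $3(M+1)$ signals. The expected number of such proposals is therefore at most $3(M+1)|J|/(4\Lambda)\le|J|/16$.

Taking $J=[0,X_e)$ and using (1) gives (a). For (b), take on each lane $(i,h)$ the interval of length $x_{ih,t+\delta_{ih}}$ that corresponds to departure slot $t$. Sum over $h$ and use (1).

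For (c), a request of scale $m$ is raised with probability at most $9B\mu_m/\Lambda$. DS $j$ has at most $H$ delivery lanes. By (6) and (2), the expectation in (c) is at most
$$\frac{9B}\Lambda\sum_{\ell'=0}^{\ell}\big(R\,2^{\ell'+2}c_j+1\big)\ \le\ \frac{9B(8R+1)}\Lambda\,2^\ell c_j\ \le\ \frac{81BR}\Lambda\,2^\ell c_j\ \le\ \frac{2^\ell c_j}{16}.$$
The first inequality uses $\ell+1\le2^\ell$ and $c_j\ge1$. ∎

### A.6 Proof of Lemma 6

For a feeder lane $e=(i,h)$ and a scale $m$, let $\mathcal S_{em}$ be the set of slots $\sigma$ such that the variable $z_{aih\sigma}$ exists and the request $(h,j,\ell_{hj}(\sigma))$ has scale $m$. Put
$$w_{em}=\sum_{\sigma\in\mathcal S_{em}}z_{aih\sigma}.$$
Then
$$\sum_{e,m}w_{em}=z_a,\qquad\sum_{e\text{ into }h}w_{em}\le\mu_m\quad\text{for all }h,m. \tag{12}$$
For the inequality, apply (4) and (6) to the largest $\ell$ for which $(h,j,\ell)$ has scale $m$. If there is no such $\ell$, the sum is zero.

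Fix $e$ and $m$ with $w_{em}>0$. In particular, $i$ stocks $k$. Call a point $q\in[0,X_e)$ *good* if $\sigma_e(q)-\delta_e\ge t$ and there are a request $(h,j,\ell)$ of scale $m$ and a cell $C\in\mathcal G_{hj\ell}$ with
$$\sigma_e(q)\in C,\qquad\sigma_e(q+\mu_m)\notin C.$$
We claim that the good points have total length at least $w_{em}$.

By (3), the set $P=\{q:\sigma_e(q)\in\mathcal S_{em}\}$ has length at least $w_{em}$. If all its points are good, the claim holds.

Otherwise, take a point $q\in P$ that is not good. Let $\ell=\ell_{hj}(\sigma_e(q))$, and let $C$ be the $\ell$-cell containing $\sigma_e(q)$. Then $(h,j,\ell)$ has scale $m$, $C\in\mathcal G_{hj\ell}$, and $\sigma_e(q)-\delta_e\ge t$. Since $q$ is not good, $\sigma_e(q+\mu_m)\in C$.

Put $q^*=\sum_{\sigma\le\max C}x_{ih\sigma}$, so that $q+\mu_m<q^*$. Every $q'\in[q^*-\mu_m,q^*)$ satisfies
$$\sigma_e(q)\le\sigma_e(q')\le\max C<\sigma_e(q'+\mu_m),$$
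and is therefore good. This interval has length $\mu_m$, which is at least $w_{em}$ by (12). The claim follows.

Now choose a finite union of intervals of good points with length exactly $w_{em}$. By Lemma 4(c), each chosen point answers a signal $\kappa=(h,m,\theta)$ to which a request witnessing its goodness listens. Put the point in $A_{\kappa e}$ for the smallest such $\theta$. This choice depends only on $(\sigma_e(q),\sigma_e(q+\mu_m))$, so the resulting sets are finite unions of intervals. When $w_{em}=0$, leave the corresponding sets empty.

Property (a) follows from (12). Property (b) follows from goodness and Lemma 3(b). ∎

### A.7 Proof of Lemma 7

Fix the order $a=(j,k,t)$ and the sets of Lemma 6. Call a pair $(\kappa,e)$ a *hit* if $\kappa$ fires and $Q_{\kappa e}\in A_{\kappa e}$. This happens with probability $|A_{\kappa e}|/(4\Lambda)$.

Let $\kappa=(h,m,\theta)$ and $e=(i,h)$. Condition on $(\kappa,e)$ being a hit with $Q_{\kappa e}=q$. All other draws remain independent and keep their distributions. Let $(h,j,\ell)$ be the request that Lemma 6(b) gives for $q$. We bound the conditional probabilities of four bad events.

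1. *There is another hit.* By Lemma 6(a), the expected number of other hits from $\kappa$ is at most $\sum_{e'}|A_{\kappa e'}|/(4\mu_m)\le1/4$. The expected number from other signals is at most $z_a/(4\Lambda)\le1/16$. The probability is thus at most $5/16$.

2. *There is another proposal on $e$.* Such a proposal comes from a signal other than $\kappa$, so it is unaffected by the conditioning. By Lemma 5(a), the probability is at most $1/16$.

3. *At least $c_i$ other proposals leave FC $i$ in slot $\sigma_e(q)-\delta_e$.* These also come from other signals, since $e$ is the only lane from $i$ to $h$. By Lemma 5(b) and Markov's inequality, the probability is at most $1/16$.

4. *At least $2^\ell c_j$ lanes into $j$ other than $(h,j)$ have a raised request of level at most $\ell$.* This event depends only on signals of other hubs. By Lemma 5(c) and Markov's inequality, the probability is at most $1/16$.

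With conditional probability at least $1/2$, none of these events occurs. In that case $(\kappa,e)$ is the only hit, and Step 5 keeps its proposal.

The request $(h,j,\ell)$ is raised, because it listens to $\kappa$. Every lane that precedes $(h,j)$ in Step 7 has a raised request of level at most $\ell$. Hence $(h,j)$ has position at most $2^\ell c_j$, and receives slack at most $2^\ell-1$. By Lemma 6(b), its departure slot is at least $\sigma_e(q)$. The truck is therefore scheduled, and together with the feeder truck it covers $a$.

The events "$(\kappa,e)$ is the only hit and $a$ is covered" are disjoint for different pairs $(\kappa,e)$. Consequently,
$$\Pr[a\text{ is covered}]\ \ge\ \sum_{\kappa,e}\frac{|A_{\kappa e}|}{4\Lambda}\cdot\frac12\ =\ \frac{z_a}{8\Lambda}.\qquad∎$$
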